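# The randomness needed for the convergence of an optimal superfarthingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyabe proved that an optimal superfarthingale exists over every SCT₃ space and that its predictions converge to the true probabilities almost surely. We show that, for computable forecasts, the squared Hellinger errors are summable on every 2-random path, and we prove a converse. Suppose that the forecasts are computable, are the true probabilities, and almost surely do not become deterministic at a summable rate. Then, for every optimal superfarthingale and every oracle $A$, the predictions converge on all Martin-Löf random paths relative to $A$ if and only if $\emptyset'\le_{LR}A$. The condition is the same for weak 2-randomness relative to $A$, and it is $\emptyset''\le_T A$ for Schnorr randomness relative to $A$. Thus each of these notions guarantees convergence exactly when it implies 2-randomness. The characterization also holds for every optimal semimeasure and every atomless computable measure of full support on Cantor space.

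## 1 Introduction

Algorithmic probability predicts the next symbol of a sequence by means of an optimal semimeasure. By Solomonoff's theorem [17], the predictions approach the true computable probabilities almost surely. Miyabe [14] extended this theory to sequences of points in an SCT₃ space. He constructed an optimal superfarthingale and proved that its predictions converge almost surely in Hellinger distance. The superfarthingale that witnesses the convergence is not c.e. in general, so the proof does not apply to Martin-Löf random paths. He closed by suggesting that a stronger notion is needed, and named 2-randomness and difference randomness.

In this paper we determine the randomness needed, among the relativizations of three standard notions. Our main results (Theorems 4 and 6) can be summarized as follows. If the forecasts are computable, the errors are summable on every 2-random path. Suppose further that the forecasts are the true probabilities and are non-degenerate, as is any constant forecast other than a point mass. Then Martin-Löf randomness, weak 2-randomness or Schnorr randomness, relative to an arbitrary oracle, guarantees convergence if and only if it already implies 2-randomness. The resulting condition on the oracle does not depend on the space, the forecasts or the optimal superfarthingale. This is a statement about classes of paths. We do not claim that each path with convergent predictions is 2-random.

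The closest earlier results concern binary sequences. Hutter and Muchnik [9] found an optimal semimeasure that fails to converge on a Martin-Löf random sequence. Lattimore and Hutter [12] proved the same for every universal mixture. On the positive side, c.e. *martingales* converge along all density random sequences, and hence along all weakly 2-random ones. This is due to Andrews, Cai, Diamondstone, Lempp and Miller; see [15]. For computable predictors see [18, 8].

The sufficiency of 2-randomness, which Miyabe anticipated, is the easier half of our result. The main work is the converse, Theorem 5. It produces infinitely many large errors on a path that is random relative to any given oracle failing the condition. Since weak 2-randomness implies difference randomness [5], it also rules out Miyabe's other candidate.

Several of our tools have known sources. Withholding capital at a node and releasing it later appears in [9]. Coding a set of finite weight into independent events comes from Kjos-Hanssen, Miller and Solomon [10]; we use martingale differences instead. Lemma 10 adapts the finite extension method for open covers [2]. Oracles that make one randomness notion imply another are studied in [1, 6].

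In Section 3 we prove convergence on 2-random paths. In Section 4 we construct a superfarthingale that forces a given optimal one to make errors. In Section 5 we extract computational power from any oracle that detects these errors.

## 2 Preliminaries

We refer to [4, 16] for computability and randomness. A real-valued function is *c.e.* if it is lower semicomputable.

### 2.1 Algorithmic probability

A *semimeasure* is a function $M:2^*\to[0,1]$ with $M(\sigma)\ge M(\sigma0)+M(\sigma1)$. A c.e. semimeasure is *optimal* if it dominates every c.e. semimeasure up to a constant factor. Write $M(a|\sigma)=M(\sigma a)/M(\sigma)$. If $M$ is optimal and $\mu$ is a computable probability measure, then $\mu$-almost surely
$$\frac{M(x_n|x_{<n})}{\mu(x_n|x_{<n})}\to1. \tag{1}$$
See [13, 9].

### 2.2 Computable topology

Throughout, $X$ is a computable topological space satisfying SCT₃. We use this axiom only in the following form.

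**Theorem 1 (Weihrauch [19, Theorem 4.1(5)]).** *There are a c.e. set of pairs $(u,w)$ of names of base sets and uniformly computable functions $f_{uw}:X\to[0,1]$ with the following properties. Each base set $w$ is the union of the base sets $u$ paired with it. The function $f_{uw}$ is $0$ on $u$ and $1$ outside $w$.*

Let $\Omega=X^\omega$ with the product topology. Its elements are *paths*. Let $\mathcal F_m$ be the $\sigma$-algebra generated by the first $m$ coordinates. An open set is *$A$-c.e.* if it is an $A$-c.e. union of base sets. A probability measure $Q$ on $\Omega$ is *computable* if $Q(O)$ is c.e., uniformly in the c.e. open set $O$.

### 2.3 Algorithmic randomness

Fix a computable probability measure $Q$ on $\Omega$ and an oracle $A$. An *$A$-test* is a sequence $(O_k)$ of uniformly $A$-c.e. open sets with $Q(\bigcap_kO_k)=0$. It is a *Martin-Löf test* if $Q(O_k)\le2^{-k}$. It is a *Schnorr test* if, in addition, $Q(O_k)$ is $A$-computable uniformly in $k$.

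A path *passes* the test if it is not in $\bigcap_kO_k$. It is *weakly 2-random*, *Martin-Löf random* or *Schnorr random* relative to $A$ if it passes all $A$-tests, all Martin-Löf $A$-tests or all Schnorr $A$-tests, respectively. It is *2-random* if it is Martin-Löf random relative to $\emptyset'$.

We write $B\le_{LR}A$ if, for the uniform measure on $2^\omega$, Martin-Löf randomness relative to $A$ implies Martin-Löf randomness relative to $B$. Let $K$ denote prefix complexity.

**Theorem 2 (Kjos-Hanssen, Miller and Solomon [10, Theorem 2.6]).** *If $B\le_{LR}A$, then $K^A\le K^B+O(1)$.*

The oracles with $\emptyset'\le_{LR}A$ are exactly the almost everywhere dominating ones [10].

### 2.4 Game-theoretic probability

Let $\mathcal M$ be the space of probability measures on $X$. A name of $p\in\mathcal M$ enumerates the strict rational lower bounds on the measures of finite unions of base sets. Let $\Lambda$ be the empty sequence.

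**Definition 1 ([3, 14]).** A non-negative *superfarthingale* is a function $V:(\mathcal M\times X)^*\to[0,\infty]$ such that
$$V(\pi)\ge\int V(\pi,p,y)\,dp(y)\qquad\text{for all }\pi\text{ and }p.$$
It is a *farthingale* if equality always holds. Let $\mathcal V$ be the class of non-negative c.e. superfarthingales with value $1$ at $\Lambda$. A non-negative c.e. superfarthingale $V$ with $V(\Lambda)<\infty$ is *optimal* if it dominates each member of $\mathcal V$ up to a constant factor.

A *computable forecasting system* is a computable map $\varphi:X^*\to\mathcal M$. Along a path $x$ we write
$$p_n=\varphi(x_{<n}),\qquad V_n=V(p_1,x_1,\dots,p_n,x_n).$$
An integral against $dp_n$ is taken over the $n$-th coordinate, with $x_{<n}$ fixed. Such integrals preserve non-negative c.e. functions uniformly, because $\int f\,dp=\int_0^\infty p(f>t)\,dt$. The *law* of $\varphi$ is the measure $P$ on $\Omega$ with conditional probabilities $p_n$.

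Let $V$ be optimal and let $W\in\mathcal V$ be a farthingale. As in [14], the prediction, the true probability and their squared Hellinger distance are
$$d\nu_n=\frac{V_n}{V_{n-1}}\,dp_n,\qquad d\mu_n=\frac{W_n}{W_{n-1}}\,dp_n,\qquad h_n=\int\Bigl(\sqrt{V_n/V_{n-1}}-\sqrt{W_n/W_{n-1}}\Bigr)^2dp_n .$$
They are defined when the denominators are positive and finite. Any claim of convergence includes the claim that they are defined.

Let $Q$ be the measure with conditional probabilities $\mu_n$, using $p_n$ where $\mu_n$ is undefined. It has density $W_n$ with respect to $P$ on $\mathcal F_n$. Hence both $P$ and $Q$ are computable. When $W=1$ the forecasts are the true probabilities and $Q=P$.

**Theorem 3 (Miyabe [14]).** *An optimal superfarthingale exists over $X$, and $h_n\to0$ holds $Q$-almost surely.*

**Definition 2.** The system $\varphi$ is *non-degenerate* if $P$-almost surely
$$\sum_n\bigl(1-\max_{y\in X}p_n(\{y\})\bigr)=\infty .$$

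## 3 Convergence on random paths

In this section $Q$ is a computable probability measure on $\Omega$.

### 3.1 Cells

We first need a version of the almost decidable bases of [7].

**Lemma 1.** *There are uniformly c.e. open sets $S_i,S_i'\subseteq X$ with $S_i\cap S_i'=\emptyset$ such that every base set is, uniformly, a c.e. union of sets $S_i$. Call a point* good *if it lies in $S_i\cup S_i'$ for all $i$. The sets can be chosen so that every Martin-Löf random path consists of good points.*

*Proof.* Enumerate the functions of Theorem 1 as $f_0,f_1,\dots$. The set $\{t:Q(f_i(x_m)=t)<2^{-k}\}$ is cofinite. It is c.e. open uniformly in $i,m,k$, since it is the union of the rational intervals $(a,b)$ with $Q(f_i(x_m)\notin[a,b])>1-2^{-k}$. By choosing nested intervals we obtain a computable $t\in(0,1)$ in all these sets.

Put $S_i=\{f_i<t\}$ and $S_i'=\{f_i>t\}$. If $f_i=f_{uw}$, then $S_i$ lies between the base sets $u$ and $w$. This gives the first claim.

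The c.e. open set $\{x:|f_i(x_m)-t|<2^{-k}\}$ has measure at most $1-Q(|f_i(x_m)-t|>2^{-k})$. This bound is upper semicomputable and tends to $0$. Hence $\{x:f_i(x_m)=t\}$ is covered by a Martin-Löf test. □

The *code* of $y\in X$ is the set $\{i:y\in S_i\}$. It uniformly computes a name of $y$. A *cell* of $X$ is a finite Boolean combination of sets $S_i$. A cell of $\Omega$ is a finite Boolean combination of sets $\{x:x_m\in S_i\}$. The cells form an algebra that generates the Borel sets.

We represent cells in disjunctive normal form, and obtain $C^\circ$ from $C$ by replacing each negated $S_i$ by $S_i'$. The following facts will be used freely.

- The set $C^\circ\subseteq C$ is c.e. open and agrees with $C$ on good points. Hence $Q(C)=Q(C^\circ)=1-Q((\Omega\setminus C)^\circ)$ is computable. Likewise, for cells of $X$, a name of $p$ computes $p(C)$ whenever $p$ is concentrated on good points.
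- Every $A$-c.e. open set is an $A$-c.e. union of cells. The set of paths on whose codes a given oracle machine halts is a c.e. union of cells.

### 3.2 Convergence on 2-random paths

Call a set $\Sigma^0_2$ if it is the union of a computable sequence of differences of c.e. open sets. The next lemma is Kurtz's approximation argument [11].

**Lemma 2.** *Let $x$ be 2-random. Then $x$ passes every $\emptyset$-test. If the sets $Y_k$ are uniformly $\Sigma_2^0$ and $Q(Y_k)\le2^{-k}$, then $x\notin\bigcap_kY_k$.*

*Proof.* The oracle $\emptyset'$ computes the measure of a c.e. open set. So it can select finite intersections of the members of a $\emptyset$-test that form a Martin-Löf $\emptyset'$-test.

Now write $Y_k=\bigcup_i(O_{k,i}\setminus O'_{k,i})$. Using $\emptyset'$, find cells $C_{k,i}\subseteq O'_{k,i}$ with $Q(O'_{k,i}\setminus C_{k,i})\le2^{-k-i-1}$. The sets
$$\bigcup_i\bigl(O_{k,i}\cap(\Omega\setminus C_{k,i})^\circ\bigr)$$
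are uniformly $\emptyset'$-c.e. open and have measure at most $2^{-k+1}$. The $k$-th one contains every path of good points in $Y_k$. □

**Theorem 4.** *Let $V$ be an optimal superfarthingale over an SCT₃ space, $\varphi$ a computable forecasting system, $W\in\mathcal V$ a farthingale, and $Q$ the associated measure. On every path that is 2-random for $Q$,*
$$\sum_nh_n<\infty\qquad\text{and}\qquad\sum_ne_n<\infty,\qquad\text{where } e_n=\Bigl(\sqrt{\frac{V_n/V_{n-1}}{W_n/W_{n-1}}}-1\Bigr)^2 .$$

*Proof.* By optimality, $V>0$ and $W\le cV$ for some $c$. The set $\{V_n=\infty\}=\bigcap_k\{V_n>k\}$ is null, and $\{W_n=0\}$ is a null $\Sigma^0_2$ set. By Lemma 2, all $V_n$ and $W_n$ are positive and finite on 2-random paths.

We next recall the standard estimate [18, 9, 14]. We have
$$\int\sqrt{\frac{V_nW_n}{V_{n-1}W_{n-1}}}\,dp_n\le1-\frac{h_n}2\le e^{-h_n/2}.$$
So $\sqrt{V_n/W_n}\,\exp(\frac12\sum_{i\le n}h_i)$ is a $Q$-supermartingale. Since $V_n/W_n\ge1/c$, Jensen's inequality gives $\mathbb E_Q\sum_nh_n\le\ln(cV_0)$. Also $\mathbb E_Q(e_n|\mathcal F_{n-1})\le h_n$. Fix a positive integer $a\ge\mathbb E_Q\sum_n(h_n+e_n)$.

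Let $Y_k$ be the set of paths for which there is an $N$ such that $V_n,W_n\in(0,\infty)$ for all $n\le N$ and $\sum_{n\le N}(h_n+e_n)>2^ka$. Then $Q(Y_k)\le2^{-k}$. Observe that
$$h_n=1+\frac{\int V_n\,dp_n}{V_{n-1}}-\frac{2\int\sqrt{V_nW_n}\,dp_n}{\sqrt{V_{n-1}W_{n-1}}}.$$
For fixed $N$, the condition therefore says that a finite vector $(f_1(x),\dots,f_d(x))$ of values of c.e. functions lies in a c.e. open subset of $\mathbb R^d$. That subset is a c.e. union of rational boxes $\prod_l(q_l,q_l']$. The preimage of such a box is $\bigcap_l\{f_l>q_l\}\setminus\bigcup_l\{f_l>q_l'\}$. Hence the $Y_k$ are uniformly $\Sigma^0_2$, and Lemma 2 applies. □

### 3.3 Sufficient oracles

**Lemma 3.** *If $\emptyset'\le_{LR}A$, every Martin-Löf random path relative to $A$ is 2-random. If $\emptyset''\le_TA$, every Schnorr random path relative to $A$ is 2-random.*

*Proof.* Let $(O_k)$ be a Martin-Löf $\emptyset'$-test. Its measures are uniformly $\emptyset''$-computable, which proves the second claim.

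For the first, write each $O_k$ as a disjoint union of a uniformly $\emptyset'$-c.e. family of cells. Let $I$ be the set of numbers $\langle k,C\rangle$ with $C$ in the $k$-th family. Write $C(n)$ for the cell coded in $n$, and compute integers $f(n)$ with
$$Q(C(n))\le2^{-f(n)}\le4\bigl(Q(C(n))+2^{-n}\bigr).$$
Then $\sum_{n\in I}2^{-f(n)}<\infty$. By the Kraft–Chaitin theorem and Theorem 2, there is a constant $c$ such that $I$ is contained in the $A$-c.e. set $J=\{n:K^A(n)\le f(n)+c\}$.

Kraft's inequality gives $\sum_{n\in J}Q(C(n))\le2^c$. So the sets
$$\{x:x\in C(n)^\circ\text{ for at least }2^{c+l}\text{ numbers }n\in J\},\qquad l\in\mathbb N,$$
form a Martin-Löf $A$-test. It covers every path of good points in $\bigcap_kO_k$. □

## 4 Forced errors

From now on $V$ is optimal, $\varphi$ is computable and non-degenerate, and $W=1$. Cells and randomness refer to the law $P$.

A path is *regular* if, for every $m$, the point $x_m$ is good, $p_m$ is concentrated on good points, and $V_m<\infty$. Almost every path is regular.

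**Definition 3.** Round $m$ is an *$\varepsilon$-error* on $x$ if there is a Borel set $C\subseteq X$ with $x_m\in C$, $\frac13<p_m(C)<1$ and $\nu_m(C)\le\varepsilon$.

### 4.1 Guessing bits

**Lemma 4.** *There is an oracle machine with the following behaviour on regular paths. From the codes of $x_{<m}$ it computes a cell $C_m$ of $X$ and declares round $m$* idle *or* active. *With $\theta_m=p_m(C_m)$,*

1. *$C_m=X$ in idle rounds, and $\frac13<\theta_m<1$ in active rounds;*
2. *$\sum_m(1-\theta_m)=\infty$ almost surely.*

*Proof.* Let $a_r(p)$ be the largest $p$-measure of a piece of the partition generated by $S_0,\dots,S_{r-1}$. Then $a_r(p)$ decreases to $\max_yp(\{y\})$. Indeed, if the limit is $a>0$, König's lemma gives a decreasing sequence of pieces of measure at least $a$, and their intersection is a single point.

By non-degeneracy, for all $N$ and $l$ there are $N'>N$ and $r$ with
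$$P\Bigl(\sum_{N<m\le N'}(1-a_r(p_m))>1\Bigr)>1-2^{-l}.$$
On regular paths, $a_r(p_m)$ is computable from the codes of $x_{<m}$. So this probability is c.e., and we can search for $N'$ and $r$. Do so on successive intervals, for $l=1,2,\dots$. The Borel–Cantelli lemma gives a computable function $r(m)$ with $\sum_m(1-a_{r(m)}(p_m))=\infty$ almost surely.

In round $m$ put $a=a_{r(m)}(p_m)$. Wait until one of the inequalities $1-a<2^{-m+1}$ and $1-a>2^{-m}$ is verified. In the first case declare the round idle and put $C_m=X$. In the second declare it active, and search for a cell $C_m$ with
$$p_m(C_m)>\tfrac13,\qquad 1-p_m(C_m)>\tfrac14(1-a).$$
Such a cell exists. If $a>\frac13$, take the largest piece. Otherwise add pieces until the measure first exceeds $\frac13$; it is then at most $\frac23$. In every round $1-\theta_m\ge\frac14(1-a)-2^{-m+1}$, which proves (2). □

Let $b_m=1$ if $x_m\in C_m$, and $b_m=0$ otherwise. Let $\beta_m$ be the product over $i\le m$ of $\theta_i$ when $b_i=1$ and of $1-\theta_i$ when $b_i=0$. It is positive on regular paths.

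A *guesser* is a probabilistic oracle machine that outputs a finite or infinite sequence of bits, and that may consult the code of $x_i$ only after its $i$-th output.

**Lemma 5.** *From a guesser we can uniformly construct $U\in\mathcal V$ such that, on regular paths,*
$$U_m=\beta_m^{-1}\Pr(\text{the first $m$ guesses exist and equal }b_1\dots b_m).$$

*Proof.* Run the guesser and the machine of Lemma 4 on points instead of codes. To answer the query "$x_i\in S_l$?", wait until $x_i$ appears in $S_l$ or in $S_l'$. The answer, if there is one, does not depend on the name of $x_i$.

If both the $i$-th guess and $C_i$ are produced, let $\hat C_i$ be $C_i$ for the guess $1$ and $X\setminus C_i$ for the guess $0$. It depends only on $x_{<i}$ and the coin tosses. For arbitrary forecasts $q_i$, put
$$U(q_1,x_1,\dots,q_m,x_m)=\mathbb E\prod_{i\le m}\frac{1(x_i\in\hat C_i^\circ)}{1-q_i((X\setminus\hat C_i)^\circ)} .$$
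The expectation is over the coin tosses. A factor is $0$ if $\hat C_i$ is undefined or the numerator is $0$, and we use $1/0=\infty$ and $0\cdot\infty=0$.

Each factor is c.e. in the arguments and the coin tosses. Its $q_i$-integral over $x_i$ is at most $1$. Hence $U\in\mathcal V$. On a regular path with $q_i=p_i$, the factor is $1/p_i(\hat C_i)$ for a correct guess and $0$ otherwise. □

### 4.2 Blocks

Fix a computable sequence $(k_n)$ of natural numbers and an integer $j\ge1$. Put $\delta=2^{-j}$. We divide the rounds into *blocks* $(\ell_n,\ell_{n+1}]$, starting from $\ell_0=0$. For $m\ge\ell_n$ let
$$\rho_{n,m}=\prod_{\ell_n<i\le m}\theta_i .$$
For $m>\ell_n$, compute from the codes of $x_{<m}$ a rational $r_{n,m}\in[\rho_{n,m},2\rho_{n,m}]$.

- Block $n$ ends at the first active round $m>\ell_n$ in which $b_m=0$ or $r_{n,m}\le2^{-k_n-j-3}$.
- Its *gate* $g_n$ is its first active round $m$ with $r_{n,m}\le2^{-k_n}$. If there is none, $g_n=\infty$.
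- $H_n$ is the event that $g_n<\infty$ and $b_{g_n}=1$.
- $B_n$ is the event that block $n$ ends with the bit $1$. Thus $B_n\subseteq H_n$.

Here and below, times and events are defined on all paths by the same oracle computations on codes. A time is $\infty$ if it is never reached. In particular, $\ell_n\ge n$ and $g_n-1$ are stopping times. Put
$$\mathcal G_n=\mathcal F_{\ell_n},\qquad \zeta_n=1_{B_n}/\rho_{n,\ell_{n+1}} .$$

**Lemma 6.** *Almost surely every block ends, and*
$$P(H_n|\mathcal G_n)\le2^{-k_n},\qquad\mathbb E(\zeta_n|\mathcal G_n)=1,\qquad\zeta_n\le2^{k_n+j+6}.$$
*On regular paths in $B_n$ we have $\rho_{n,\ell_{n+1}}\le\delta\rho_{n,g_n}$.*

*Proof.* By Lemma 4, almost surely there are infinitely many active rounds and $\rho_{n,m}\to0$ as $m\to\infty$. So every block ends.

Let $0<\eta\le1$. Before the first active round with $r_{n,m}\le\eta$ we have $\rho_{n,m}>\eta/2$, and in that round $\eta/6<\rho_{n,m}\le\eta$. Consequently $2^{-k_n-3}\le\rho_{n,g_n}\le2^{-k_n}$ when the gate exists, and $\rho_{n,m}\ge2^{-k_n-j-6}$ throughout the block. This gives the last two inequalities.

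From time $\ell_n$ on, the process $\rho_{n,m}^{-1}\prod_{\ell_n<i\le m}b_i$ is a martingale with initial value $1$. Stopped at $\ell_{n+1}$, it is bounded and has final value $\zeta_n$. On $H_n$ it reaches $2^{k_n}$. Optional stopping gives the other two claims. □

### 4.3 Withholding capital

The *weight* of $J\subseteq\mathbb N$ is $\sum_{n\in J}2^{-k_n}$. Fix a co-c.e. set $G$ of weight at most $\frac12$.

The idea is as follows. At the gate of block $n$ we withhold most of our capital from the outcome $1$, and we release it if $n$ leaves $G$. If $V$ meanwhile puts a substantial amount on that outcome, we move the withheld capital elsewhere and use it again. What $V$ spent is then lost to it, so it cannot do this too often.

We define $w_n$, $t_n$ and $\Delta_n$ by recursion on $n$. The capital at the start of block $n$ will be
$$w_n=1+\sum_{i:\ i+t_i<n}\Delta_i .$$

Suppose $g_n=m<\infty$. Run a fixed search, with the codes of $x_{<m}$ as oracle, for a verification of
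$$\int_{C_m}V_m\,dp_m>\theta_mw_n/j^3. \tag{2}$$
If the search halts at step $s$, and $n$ has not been enumerated into the complement of $G$ within $s$ steps, put $t_n=s$. In all other cases, including $g_n=\infty$, put $t_n=\infty$.

Suppose that $t_n<\infty$, and that $b_m=0$ in round $g_n$ and in the next $t_n$ active rounds. Then put
$$\Delta_n=\frac{(1-\delta)\,\theta_{g_n}w_n}{\prod_m(1-\theta_m)},$$
where the product is over these $t_n+1$ rounds. Otherwise put $\Delta_n=0$. If $\Delta_n>0$, these rounds end the blocks $n,\dots,n+t_n$, and none of $H_n,\dots,H_{n+t_n}$ occurs.

The recursion is effective on regular paths. The condition $i+t_i<n$ is decided by a bounded simulation, so $w_n$ is computable from the codes of $x_1,\dots,x_{\ell_n}$. The left side of (2) equals the integral over $C_m^\circ$ and is c.e. in the codes. So the search halts exactly when (2) holds.

Let $E_n=H_n\cap\{t_n<\infty\}$. For $n\in G$, let $D_n$ be the event that $H_n$ occurs and block $n$ ends with the bit $0$. For $n\notin G$, let $D_n=\emptyset$. Put
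$$\Gamma_n=\Omega\setminus\bigcup_{i<n}(E_i\cup D_i),\qquad\Gamma=\bigcap_n\Gamma_n .$$

**Lemma 7.** *Uniformly in $j$ there is $U^{(j)}\in\mathcal V$ such that $U^{(j)}_{g_n-1}\ge w_n$ on every regular path in $\Gamma_n$ with $g_n<\infty$.*

*Proof.* We describe a guesser, which stops after its first wrong guess. It begins by *entering* block $0$. On entering block $n$ it draws a fresh uniform $z\in(0,1)$. In round $m$ of the block it guesses $1$ if $z<\rho_{n,m}$ and $0$ if $z>\rho_{n,m}$. When the block ends it enters block $n+1$.

There is one exception. At the gate, if $\delta\rho_{n,g_n}<z<\rho_{n,g_n}$, the guesser waits before guessing. It runs the search for (2) and the enumeration of the complement of $G$ in parallel.

- If $n$ leaves $G$ no later than the search halts, it guesses $1$ and continues as before.
- If the search halts first, so that $t_n<\infty$, it *jumps*. It guesses $0$ in this round and in the next $t_n$ active rounds, and $1$ in the idle rounds between them. Then it enters block $n+t_n+1$.

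Let $U^{(j)}$ be given by Lemma 5. We claim that, for a regular $x\in\Gamma_n$ with $\ell_n<\infty$,
$$\Pr(\text{the guesser enters block $n$ with all guesses correct})=w_n\beta_{\ell_n}. \tag{3}$$

This is clear for $n=0$. Let $x\in\Gamma_{n+1}$ be regular with $\ell_{n+1}<\infty$, and assume (3) up to $n$. There are two ways to enter block $n+1$.

The first is to play block $n$ without jumping. The values of $z$ that reproduce the bits of this block form an interval of length $\beta_{\ell_{n+1}}/\beta_{\ell_n}$. For such $z$ there is no wait if $x\notin H_n$. By the last inequality of Lemma 6, there is none if $x\in B_n$. If $x\in H_n\setminus B_n$, then $x\in\Gamma_{n+1}$ gives $t_n=\infty$ and $n\notin G$, so any wait ends without a jump. This way contributes $w_n\beta_{\ell_{n+1}}$.

The second is to jump from a block $i$ with $i+t_i=n$. The guesses of the jump are correct exactly when $\Delta_i>0$. In that case the jump has conditional probability $(1-\delta)\rho_{i,g_i}$, and
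$$\frac{\beta_{\ell_{n+1}}}{\beta_{\ell_i}}=\frac{\rho_{i,g_i}}{\theta_{g_i}}\prod_m(1-\theta_m),$$
with the product as in the definition of $\Delta_i$. So it contributes $w_i\beta_{\ell_i}(1-\delta)\rho_{i,g_i}=\Delta_i\beta_{\ell_{n+1}}$. Adding the contributions proves (3).

Finally let $m=g_n$. If $z<\rho_{n,m-1}$, the guesser is correct in the rounds of block $n$ before $m$. By (3), its first $m-1$ guesses are correct with probability at least $w_n\beta_{\ell_n}\rho_{n,m-1}=w_n\beta_{m-1}$. □

**Lemma 8.** *If $2^{-j}j^3V_0<\frac12$, then $P(\Gamma)>0$.*

*Proof.* Put $\alpha_i=\mathbb E(w_i1_{\Gamma_i\cap E_i})$ and $\alpha=\sum_i\alpha_i$. Conditioning on $\mathcal F_{g_i-1}$ and using (2), we get
$$\alpha_i=\mathbb E\bigl(\theta_{g_i}w_i1_{\Gamma_i\cap\{t_i<\infty\}}\bigr)\le j^3\,\mathbb E\bigl(V_{g_i}1_{\Gamma_i\cap E_i}\bigr).$$
The events $\Gamma_i\cap E_i$ are disjoint. Stop the supermartingale $V_m$ at time $g_i$ on $\Gamma_i\cap E_i$, and never otherwise. Optional stopping gives $\alpha\le j^3V_0$, and hence $\delta\alpha<\frac12$.

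In an active round, $(1-b_m)/(1-\theta_m)$ has conditional mean $1$. Almost surely there are infinitely many active rounds. Successive conditioning therefore gives
$$\mathbb E(\Delta_i1_{\Gamma_i})=(1-\delta)\alpha_i. \tag{4}$$

If $i+t_i=n$, then $\Delta_i1_{\Gamma_{n+1}}=\Delta_i1_{\Gamma_i}$, because $\Delta_i>0$ excludes $H_i,\dots,H_n$. By induction on $n$, almost surely
$$w_n1_{\Gamma_n}+\sum_{i<n}w_i1_{\Gamma_i\setminus\Gamma_{i+1}}=1+\sum_{i:\ i+t_i<n}\Delta_i1_{\Gamma_i}. \tag{5}$$
The sum on the left has mean at least $\sum_{i<n}\alpha_i$. By (4), the sum on the right has mean at most $\sum_{i<n}\alpha_i$. Hence $\mathbb E(w_n1_{\Gamma_n})\le1$. Lemma 6 now gives $\mathbb E(w_n1_{\Gamma_n\cap D_n})\le2^{-k_n}$.

Suppose that $P(\Gamma)=0$. Then almost surely the first term of (5) vanishes for large $n$. Let $n\to\infty$ and then take expectations. We obtain
$$1+(1-\delta)\alpha=\sum_i\mathbb E(w_i1_{\Gamma_i\setminus\Gamma_{i+1}})\le\alpha+\sum_{i\in G}2^{-k_i}\le\alpha+\tfrac12 .$$
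Thus $\delta\alpha\ge\frac12$, a contradiction. □

**Lemma 9.** *Let $\varepsilon>0$. For all sufficiently large $j$ we have $P(\Gamma)>0$, and round $g_n$ is an $\varepsilon$-error on every regular path in $\Gamma\cap B_n$ with $n\in G$.*

*Proof.* The sum $\sum_jU^{(j)}/(j(j+1))$ belongs to $\mathcal V$. So there is a constant $c>0$, independent of $j$, with $V\ge cj^{-2}U^{(j)}$ for all $j$. Take $j$ so large that Lemma 8 applies and $1/(cj)\le\varepsilon$.

Let $x\in\Gamma\cap B_n$ be regular, let $n\in G$, and put $m=g_n$. Then $x\in H_n\setminus E_n$, so $x_m\in C_m$ and $t_n=\infty$. Since $n$ never leaves $G$, inequality (2) is false. By Lemma 7,
$$\nu_m(C_m)=\frac{\int_{C_m}V_m\,dp_m}{V_{m-1}}\le\frac{w_n/j^3}{cj^{-2}w_n}\le\varepsilon .$$
The round is active, so $\frac13<p_m(C_m)<1$. □

## 5 The randomness needed for convergence

### 5.1 Covering the errors

For $\tau\in X^m$, let $[\tau]$ be the set of paths extending $\tau$. Let $P_\tau$ be the law of the path that begins with $\tau$ and continues according to $\varphi$.

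**Lemma 10.** *Assume $P(\Gamma)>0$. Let $\mathcal O$ be a countable family of open sets that contains $\emptyset$ and is closed under finite unions and intersections. Fix countably many tests with members in $\mathcal O$. Suppose that every regular path in $\Gamma$ that lies in $B_n$ for infinitely many $n\in G$ fails one of them. Then there are $O\in\mathcal O$, $m\in\mathbb N$ and $T\in\mathcal F_m$ such that the set $R=(T\cap\Gamma)\setminus O$ satisfies*
$$P(R)>0\qquad\text{and}\qquad P(R\cap B_n)=0\ \text{ for all }n\in G\text{ with }n\ge m .$$

*Proof.* Let $T_{O,m}$ be the union of the sets $[\tau]$, $\tau\in X^m$, such that $P_\tau(\Gamma\setminus O)>0$ and $P_\tau((\Gamma\setminus O)\cap B_n)=0$ for all $n\in G$ with $n\ge m$. This set belongs to $\mathcal F_m$. If some $T_{O,m}$ has positive measure, we take it as $T$.

Suppose they are all null. Let $N$ be the union of all $T_{O,m}$, the set of irregular paths, and the set of paths that fail one of the tests. Then $P(N)=0$. We construct increasing sequences $(\tau_e)$ in $X^*$ and $(O_e)$ in $\mathcal O$ with
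$$P_{\tau_e}(N)=0,\qquad P_{\tau_e}(\Gamma\setminus O_e)>0. \tag{6}$$
Start with the empty sequence and $O_0=\emptyset$.

Assume (6) for $e$. The intersection of the $e$-th test is $P_{\tau_e}$-null. So some finite intersection $O'$ of its members has $P_{\tau_e}(O')<P_{\tau_e}(\Gamma\setminus O_e)$. Put $O_{e+1}=O_e\cup O'$.

Since $[\tau_e]\not\subseteq N$, there is $n\in G$ with $n\ge|\tau_e|$ and $P_{\tau_e}((\Gamma\setminus O_{e+1})\cap B_n)>0$. For some $m>n$, this remains true with $B_n$ replaced by $B_n\cap\{\ell_{n+1}=m\}$, an event in $\mathcal F_m$. Conditioning on $\mathcal F_m$, we find an extension $\tau_{e+1}$ of length $m$ that satisfies $[\tau_{e+1}]\subseteq B_n$ and (6) for $e+1$.

Let $x$ be the limit of the $\tau_e$. It lies in $B_n$ for infinitely many $n\in G$. Consider the sets $\Omega\setminus\Gamma$, the sets $O_e$, and the set of irregular paths. If one of them contained $x$, it would contain $[\tau]$ for a prefix $\tau$ of $x$. This would contradict (6) at all large stages. So $x$ is regular, lies in $\Gamma$, and passes all the tests, contrary to the hypothesis. □

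**Lemma 11.** *Let $\varepsilon>0$, let $(k_n)$ be computable, and let $G$ be a co-c.e. set of finite weight.*

1. *Suppose that no regular path with infinitely many $\varepsilon$-errors is weakly 2-random relative to $A$. Then $G$ is contained in an $A$-c.e. set of finite weight.*
2. *Suppose that no such path is Schnorr random relative to $A$. Then there are a c.e. set $J$ of finite weight and an $A$-computable function $F$ such that $n\le F(k_n)$ for all $n\in G\setminus J$.*

*Proof.* Both conclusions are unaffected by finite changes to $G$. So we may assume that $G$ has weight at most $\frac12$. Fix $j$ as in Lemma 9.

For (1), let $\mathcal O$ consist of all $A$-c.e. open sets, and take all $A$-tests. For (2), let $\mathcal O$ consist of the $A$-c.e. open sets of $A$-computable measure, and take all Schnorr $A$-tests. The latter sets are exactly the $A$-c.e. open sets that $A$ can approximate from inside by cells, within any prescribed measure. So they are closed under finite unions and intersections. In both cases Lemmas 9 and 10 give $O$, $m$, $T$ and $R$.

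Since the cells form a generating algebra, there is a cell $Z$ with $\gamma=P(Z)>0$ and $P(Z\setminus R)<0.1\gamma$. Choose $n_0\ge m$ such that $Z\in\mathcal F_{n_0}$ and $\sum_{i\in G,\,i>n_0}2^{-k_i}<0.1\gamma$.

Let $P_n$ be the probability measure with density $\zeta_n$ with respect to $P$. It is concentrated on $B_n$, and by Lemma 6 it agrees with $P$ on $\mathcal G_n$. For $n\ge n_0$ we have $Z,T\in\mathcal G_n$. If also $n\in G$, then the following hold.

- $P_n(Z)=\gamma$ and $P_n(R)=P_n(D_n)=0$.
- The set $(Z\setminus T)\cup\bigcup_{i<n}(Z\cap D_i)$ belongs to $\mathcal G_n$ and is contained in $Z\setminus R$. So its $P_n$-measure is less than $0.1\gamma$.
- $P_n(\bigcup_{i>n}D_i)<0.1\gamma$, because $\zeta_n$ is $\mathcal G_i$-measurable for $i>n$ and $P(H_i|\mathcal G_i)\le2^{-k_i}$.

Put $E=\bigcup_iE_i$. The part of $Z$ not yet accounted for lies in $E\cup O$. Hence
$$P_n(Z\cap E)+P_n(Z\cap O)>0.8\gamma\qquad(n\in G,\ n\ge n_0).$$
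For $Y\in\{E,O\}$ define
$$J_Y=\{n\ge n_0:P_n(Z\cap Y)>0.4\gamma\}.$$
We have shown that $G\subseteq[0,n_0)\cup J_E\cup J_O$.

The density $\zeta_n$ is computable from the codes of almost every path, uniformly in $n$. So $P_n$ is uniformly c.e. on cells. The set $E$ is a c.e. union of cells, and $\gamma$ is computable. Thus $J_E$ is c.e. and $J_O$ is $A$-c.e.

The functions $\zeta_n-1$ are martingale differences, so they are orthogonal. Their squared norms are at most $2^{k_n+j+6}$. Bessel's inequality for $1_{Z\cap Y}$ gives
$$\sum_n2^{-k_n-j-6}\bigl(P_n(Z\cap Y)-P(Z\cap Y)\bigr)^2\le1 .$$
Since $Y$ is disjoint from $R$, we have $P(Z\cap Y)<0.1\gamma$. So the difference exceeds $0.3\gamma$ for $n\in J_Y$. Hence $J_E$ and $J_O$ have finite weight, which proves (1).

For (2), put $J=[0,n_0)\cup J_E$. Given $k$, use $A$ to find a cell $O'\subseteq O$ with $P(O\setminus O')<0.3\gamma\,2^{-k-j-6}$, and a number $F(k)\ge n_0$ with $O'\in\mathcal F_{F(k)}$. If $k_n=k$ and $n>F(k)$, then
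$$P_n(Z\cap O)\le P(Z\cap O')+2^{k+j+6}P(O\setminus O')<0.4\gamma .$$
So $n\le F(k_n)$ for all $n\in J_O$, and $G\setminus J\subseteq J_O$. □

### 5.2 Errors on random paths

**Theorem 5.** *Let $V$ be an optimal superfarthingale over an SCT₃ space, and let $\varphi$ be a non-degenerate computable forecasting system with law $P$. Let $\varepsilon>0$ and let $A$ be an oracle.*

1. *If $\emptyset'\not\le_{LR}A$, some path that is weakly 2-random for $P$ relative to $A$ has infinitely many $\varepsilon$-errors.*
2. *If $\emptyset''\not\le_TA$, some path that is Schnorr random for $P$ relative to $A$ has infinitely many $\varepsilon$-errors.*

*In both cases the path can be chosen so that every $V_n$ is finite.*

*Proof.* We use a standard normal form. For every $\emptyset'$-c.e. set $I$ there is a co-c.e. set $G$ of pairs such that each $a\in I$ has exactly one $s$ with $\langle a,s\rangle\in G$, and each $a\notin I$ has none. Indeed, write $a\in I$ as $\exists u\forall v\,\Phi(a,u,v)$ with $\Phi$ decidable. Let $s$ code a witness $u$ together with the least bound below which all smaller $u$ have counterexamples.

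(1) Suppose that there is no such regular path. Take prefix-free generating sets for the levels of a universal Martin-Löf $\emptyset'$-test for the uniform measure on $2^\omega$, and let $I$ be their union. Then $I$ is $\emptyset'$-c.e., $\sum_{\sigma\in I}2^{-|\sigma|}<\infty$, and every binary sequence that is not 2-random has infinitely many prefixes in $I$.

Let $G$ be the normal form of $I$, and put $k_{\langle\sigma,s\rangle}=|\sigma|$. Then $G$ has finite weight. By Lemma 11(1) it is contained in an $A$-c.e. set of finite weight. The projection $I'$ of that set is $A$-c.e., contains $I$, and satisfies $\sum_{\sigma\in I'}2^{-|\sigma|}<\infty$.

Thus $I'$ is a Solovay test relative to $A$. A Martin-Löf random sequence relative to $A$ has only finitely many prefixes in $I'$, and so it is 2-random. Hence $\emptyset'\le_{LR}A$.

(2) Suppose that there is no such regular path. We show that every partial $\emptyset'$-computable function $\psi$ is bounded on its domain by a total $A$-computable function.

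Number the blocks by quadruples $n=\langle e,i,u,s\rangle$ so that $n\ge u$, and put $k_n=e+i$. Let $I$ consist of the triples $(e,i,u)$ such that $\psi(i)$ is defined and $u$ is the least number $\ge\psi(i)$ for which no $\langle e,i,u,s\rangle$ belongs to the $e$-th c.e. set. The set $I$ is $\emptyset'$-c.e. and contains at most one triple for each pair $(e,i)$. So its normal form $G$ has weight at most $4$.

Take $J$ and $F$ from Lemma 11(2), and let $e$ be a c.e. index of $J$. Let $i\in\operatorname{dom}\psi$. Since $J$ has finite weight, it contains only finitely many numbers $\langle e,i,u,s\rangle$ with these $e$ and $i$. Hence there is $n=\langle e,i,u,s\rangle\in G\setminus J$ with $u\ge\psi(i)$. It follows that $\psi(i)\le n\le F(e+i)$.

Apply this to the function giving the halting times of ordinary machines. We get $\emptyset'\le_TA$. Apply it to the halting times of machines with oracle $\emptyset'$. We get $\emptyset''\le_TA\oplus\emptyset'\equiv_TA$. □

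### 5.3 The characterization

**Theorem 6.** *Let $V$ be an optimal superfarthingale over an SCT₃ space, let $\varphi$ be a non-degenerate computable forecasting system with law $P$, and let $W=1$. Let $A$ be an oracle. Let $\mathcal R$ be the class of Martin-Löf random paths, of weakly 2-random paths, or of Schnorr random paths, for $P$ and relative to $A$. The following are equivalent.*

1. *$h_n\to0$ on every path in $\mathcal R$.*
2. *$\sum_nh_n<\infty$ on every path in $\mathcal R$.*
3. *Every path in $\mathcal R$ is 2-random.*
4. *$\emptyset'\le_{LR}A$ in the Martin-Löf and weakly 2-random cases, and $\emptyset''\le_TA$ in the Schnorr case.*

*Proof.* Weak 2-randomness relative to $A$ implies Martin-Löf randomness relative to $A$. So Lemma 3 shows that (4) implies (3). Theorem 4 shows that (3) implies (2), and (2) implies (1) trivially.

Suppose that (4) fails. By Theorem 5, some path in $\mathcal R$ has infinitely many $\frac1{12}$-errors. If $C$ witnesses such an error in round $m$, the triangle inequality in $L^2(C,p_m)$ gives
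$$h_m\ge\bigl(\sqrt{p_m(C)}-\sqrt{\nu_m(C)}\bigr)^2\ge\tfrac1{12}.$$
So (1) fails. □

Non-degeneracy cannot simply be omitted. If every forecast is the point mass at one computable point, the only random path is constant. Along it $V_n$ is non-increasing and bounded away from $0$, so $h_n\to0$ whatever the oracle.

**Corollary 1.** *Let $M$ be an optimal c.e. semimeasure. Let $\mu$ be an atomless computable probability measure on $2^\omega$ with $\mu(\sigma)>0$ for all $\sigma$, and let $\mathcal R$ be one of the three classes of Theorem 6 for $\mu$. Then $M(x_n|x_{<n})/\mu(x_n|x_{<n})\to1$ for all $x\in\mathcal R$ if and only if condition (4) of Theorem 6 holds. The same is true of $M(x_n|x_{<n})-\mu(x_n|x_{<n})\to0$.*

*Proof.* The system $\varphi(\sigma)=\mu(\cdot|\sigma)$ is computable. Suppose that the series in Definition 2 converges with positive probability. By the conditional Borel–Cantelli lemma, almost every path on which it converges eventually always takes the more likely symbol. Such a path has $\prod_n\mu(x_n|x_{<n})>0$ and is an atom. Hence $\varphi$ is non-degenerate.

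The proofs above use $V$ only through the process $V_n$. They require that it be a c.e. $P$-supermartingale with finite initial value that dominates $U_n$, up to a constant factor, for each $U\in\mathcal V$. The process $M(x_1\dots x_n)/\mu(x_1\dots x_n)$ has these properties, because $U_n\cdot\mu(x_1\dots x_n)$ is a c.e. semimeasure. Its predictions are $\nu_n=M(\cdot|x_{<n})$.

If condition (4) holds, Lemma 3 and Theorem 4 give $e_n\to0$ on $\mathcal R$. This yields both forms of convergence. If it fails, Theorem 5 gives a sequence in $\mathcal R$ with infinitely many $\frac1{12}$-errors. Over a binary alphabet the set witnessing an error in round $m$ must be $\{x_m\}$. So infinitely often $M(x_m|x_{<m})\le\frac1{12}$ and $\mu(x_m|x_{<m})>\frac13$. □
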